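\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{step}{Step}

\begin{document}

\title{Can Elections Discipline the Unelected?\\ Reversed Accountability and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can voters restrain a captured bureaucrat whom they cannot remove? We study the two-period model of Lodato, Mavridis, and Vaccari, with non-negative office rents and atomless private rents. Suppose first that voters do not reward the special-interest policy, as in that paper. Then this policy prevails, when it is wrong, at least as often as a captured bureaucrat has the last word. We construct strict, pure-strategy equilibria that break this floor before the election. In them, voters rationally \emph{reward} the special-interest policy, and captured bureaucrats give it up to unseat good politicians. We find the exact level of bureaucratic influence beyond which informative reversals exist for some payoffs, and the exact lower bound on capture over all equilibria. With discount factor $\delta$, reversal can divide the voter's loss by a factor arbitrarily close to $1+1/\delta$, relative to the best non-reversed equilibrium at any level of influence. No equilibrium does better.
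\end{abstract}

\begin{quote}
\textit{A dependence on the people is, no doubt, the primary control on the government; but experience has taught mankind the necessity of auxiliary precautions.}
\begin{flushright}
James Madison, The Federalist No.~51, 1788.
\end{flushright}
\end{quote}

\section{Introduction}

Civil servants do not stand for election, but they care who wins. An official in the pay of an interest group would rather serve a minister who is in its pay too. When voters judge ministers by the policies that come out of government, such an official has a reason to consider the electoral consequences of what he does. It is natural to ask whether voters can turn this concern to their advantage.

We take up the question in the model of \citet{LMV}, henceforth LMV. A politician and a bureaucrat choose between two policies, $x$ and $y$. Each may be good, wanting the policy that fits the state, or bad, collecting rents from $y$. The bureaucrat prevails in a disagreement with probability $\lambda$, and voters see only the outcome. LMV classify the equilibria in which $x$ is good news about the politician, and show that an intermediate $\lambda$ can be best for voters. The direction of the voters' inference is part of their definition of an informative equilibrium. The restriction looks harmless, since a bad politician who is re-elected for $y$ seems to have every reason to pursue it. We determine when the restriction is harmless, and how far the welfare results can be improved by dropping it.

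The idea is as follows. If voters punish $y$, a bad bureaucrat who imposes $y$ on a good politician gains twice: he takes the rent and gets rid of her. If voters reward $y$, he must choose between the two, and he may support $x$ in order to have her removed. For the reward to be rational, $y$ must be more frequent under good politicians than under bad ones. This can happen because a bad politician values re-election more when the bureaucrat is also bad. She may therefore accept a lower overall chance of $y$ in exchange for a higher chance when she has an accomplice.

We obtain three results, all for non-negative office rents and atomless private rents. First, an informative equilibrium that rewards $y$ exists for some payoffs if and only if $\lambda$ exceeds an explicit threshold, which always lies between $1/2$ and $2/3$.

Second, let $\pi$ and $\beta$ be the probabilities that the politician and the bureaucrat are good. Unless voters reward $y$, the probability that $y$ is implemented in state $x$ before the election is at least $\lambda(1-\beta)$. Over all equilibria, payoffs, and state probabilities, its infimum is exactly
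\[
\lambda(1-\beta)-\pi\min\bigl\{\lambda\beta,\ \max\{0,\lambda(2-\beta)-1\}\bigr\}.
\]
For $\beta>1/2$ and $\lambda$ close to one, a strict pure-strategy equilibrium attains this value. Elections then prevent a share close to $\pi$ of the first-period capture of an almost all-powerful bureaucracy.

Third, we compare welfare with the best that can be achieved at \emph{any} $\lambda$ without rewarding $y$. Reversal divides the voter's expected loss by less than $1+1/\delta$, where $\delta$ is the discount factor. If mismatches in state $y$ are costly enough that good bureaucrats always seek the right policy, it divides the loss by less than $2$. Both constants are sharp for every $\delta$. The constructions that approach them use extreme priors and bad bureaucrats with large future stakes.

Our work builds most directly on LMV. The model is theirs, and so are three ingredients of our constructions: a bad bureaucrat may forgo a rent to affect the election, a bad politician gains from serving with a bad bureaucrat, and a politician may make a proposal in order to have it overturned. The last appears in their equilibrium with an administrative subversive bureaucracy. We show that these forces can reverse the voters' inference, and we bound what the reversal achieves. Our results do not contradict their classification, which concerns the other direction of inference.

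Pandering is studied by \citet{CHS} and \citet{MT}. In such signaling models, it is familiar that off-path beliefs can sustain pooling on an unexpected action. Our main construction is different: the outcome is informative, and every proposal is made in every state. Bureaucrats who act with an eye to elections appear in \citet{Ujhelyi}, \citet{Yazaki}, and \citet{HW}, while \citet{HK} study sabotage by an opposition party. In our equilibria, sabotage of a good politician in state $x$ consists of proposing the policy that voters want. \citet{VW} study accountability through an elected intermediary who can dismiss the policymaker, whereas here nobody can dismiss the bureaucrat. Finally, \citet{Stephenson} and \citet{FS} give other reasons why an unelected check on a politician can help voters.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:eq} studies reversed equilibria. Section~\ref{sec:appl} derives the bounds on capture and welfare, and Section~\ref{sec:concl} concludes. The Appendix contains all proofs.

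\section{The model}\label{sec:model}

We use the game of LMV. It has two periods and three players: a politician ($P$, she), a bureaucrat ($B$, he), and a voter.

\emph{State.---} In each period $t$, the state $s_t$ equals $x$ with probability $\rho\in(0,1)$ and $y$ otherwise. Only $P$ and $B$ see it.

\emph{Policymaking.---} The politician proposes $x$ or $y$. The bureaucrat sees her proposal and makes his own. The implemented policy $p_t$ is his proposal with probability $\lambda\in[0,1)$ and hers otherwise. We treat $\lambda=1$ separately, as a benchmark.

\emph{Election.---} Having seen only $p_1$, the voter retains the politician with probability $\nu(p_1)$ and otherwise installs a challenger. The bureaucrat serves in both periods.

\emph{Types.---} The incumbent and the challenger are each good with probability $\pi\in(0,1)$, and the bureaucrat is good with probability $\beta\in(0,1)$. Types are private and persistent.

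\emph{Payoffs.---} The voter and good policymakers, whether in or out of office, lose $m_s>0$ when policy fails to match state $s$. We write $\Delta=m_y/m_x$. A bad policymaker $j\in\{P,B\}$ in office earns a rent $r_t^j$ if $p_t=y$. This rent is learned privately in period $t$, and has a continuous distribution function $F_t^j$ with support $[0,\bar R_t^j]$. We write $\mu^j$ for the mean of $r_2^j$. Either type of politician also earns $E\ge0$ per period in office, and a bad politician earns nothing out of office. All draws are independent, and the discount factor is $\delta\in(0,1]$.

\emph{Solution concept.---} An equilibrium is a perfect Bayesian equilibrium, possibly in mixed strategies. The bureaucrat's belief that the politician is good depends only on the state and her proposal.

\subsection{Discussion of the model}

LMV allow negative office rents and restrict attention to pure strategies. We require $E\ge0$ and allow mixing, so our lower bounds cover mixed equilibria as well. We indicate which constructions are pure.

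It is convenient to describe the institution by who has the last word. The politician, an honest bureaucrat, and a captured bureaucrat have it with probabilities
\[
u=1-\lambda,\qquad h=\lambda\beta,\qquad c=\lambda(1-\beta),
\]
which sum to one.

\section{Equilibrium analysis}\label{sec:eq}

In period 2, each policymaker proposes the policy that he or she prefers. The voter therefore wants a good politician in office. We sort equilibria by the policy that the voter rewards.

\begin{definition}
Let $k=\nu(y)-\nu(x)$. An equilibrium is conventional if $k\le0$ and reversed if $k>0$. It is informative if the distribution of $p_1$ depends on the incumbent's type.
\end{definition}

All five classes of equilibria in LMV are conventional, with $k=-1$. In an informative reversed equilibrium, $y$ is strictly good news about the politician, and $k=1$.

\subsection{Informative reversed equilibria}

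The first result gives the exact amount of bureaucratic influence that such equilibria require.

\begin{proposition}\label{prop:threshold}
Fix $\lambda$, $\beta$, $\rho$, $\pi$, and $\delta$. An informative reversed equilibrium exists for some mismatch costs, office rents, and rent distributions if and only if
\begin{equation}\label{eq:threshold}
c>u(1-\rho h)\qquad\text{or}\qquad h>u.
\end{equation}
Under the first inequality, the equilibrium can be taken to be pure. Condition~\eqref{eq:threshold} has the form $\lambda>\lambda^*(\beta,\rho)$, where $1/2<\lambda^*(\beta,\rho)<2/3$.
\end{proposition}

Up to $\lambda^*$, the direction of inference assumed by LMV is thus implied by informativeness. Beyond $\lambda^*$, it is a real restriction. The bureaucrat's reaction to a proposal can then outweigh the proposal's direct effect, so that one proposal leads to $y$ more often under a good bureaucrat and the other under a bad one. This gives the two types of politician a reason to choose differently even when both want $y$.

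\subsection{Contrarian equilibria}

We next describe the equilibria that deliver our main examples.

\begin{definition}
A contrarian equilibrium (CE) is an informative reversed equilibrium in which, in period~1,
\begin{itemize}[noitemsep]
\item Good politicians propose the policy that does not match the state;
\item Bad politicians propose the policy that matches the state;
\item Good bureaucrats propose $x$ in state $x$, and contest either proposal in state $y$;
\item Bad bureaucrats propose $x$ after a mismatching proposal and $y$ after a matching one.
\end{itemize}
\end{definition}

Play in a CE is as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
State & Politician & Her proposal & Good $B$ & Bad $B$ & $\Pr(p_1=y)$\\
\midrule
$x$ & good & $y$ & $x$ & $x$ & $u$\\
$x$ & bad & $x$ & $x$ & $y$ & $c$\\
$y$ & good & $x$ & $y$ & $x$ & $h$\\
$y$ & bad & $y$ & $x$ & $y$ & $1-h$\\
\bottomrule
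\end{tabular}
\end{center}

\begin{proposition}\label{prop:CE}
Suppose that $c>u$ and $h>1/2$. A CE exists if and only if
\begin{itemize}[noitemsep]
\item[i)] Office rents are low: $\delta E\le m_x[1-\delta\rho u(1-\pi)]$;
\item[ii)] Relative mismatch costs are low: $\Delta\le\delta\rho u\pi$;
\item[iii)] Bad bureaucrats have large future stakes: $\bar R_1^B\le\delta\rho u(1-\pi)\mu^B$;
\item[iv)] Bad politicians value an accomplice highly:
\[
(2h-1)\bigl[\bar R_1^P+\delta(E+\mu^P)\bigr]\le\delta\rho h(2\lambda-1)\mu^P;
\]
\item[v)] State $y$ is sufficiently likely: $\rho(h-2u)<2h-1$.
\end{itemize}
For every such $(\lambda,\beta)$ and every $(\pi,\delta)$, the remaining primitives can be chosen so that all five inequalities are strict.
\end{proposition}

When the inequalities are strict, every first-period proposal and every vote is a unique best response, and we call the CE \emph{strict}. It involves no off-path beliefs about the politician, and it survives small changes in the parameters of the five conditions.

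Despite her proposals, the good politician maximizes the chance of the right policy in both states. She is using the proposal to identify herself. In state $x$, this leads both types of bureaucrat to support $x$: the good one because it is right, and the bad one because it ends her tenure. In state $y$, both politicians want $y$. The bad one settles for the lower probability $1-h$, because her proposal guarantees re-election when the bureaucrat is bad. Condition $v)$ says that this second state dominates the voter's inference.

\section{Applications}\label{sec:appl}

\subsection{Bureaucratic accountability}

Let $e_s=\Pr(p_1\ne s\mid s_1=s)$. We call $e_x$ the \emph{capture rate}. It is the probability that the special interest gets its policy in period 1 when that policy is wrong.

\begin{proposition}\label{prop:capture}
Fix $\lambda\in(0,1)$, $\beta$, $\pi$, and $\delta$.
\begin{itemize}[noitemsep]
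\item[i)] Every conventional equilibrium has $e_x\ge c$, and equality holds in some conventional equilibrium for some primitives.
\item[ii)] Every equilibrium has
\begin{equation}\label{eq:frontier}
e_x\ge c-\pi\min\bigl\{h,\ \max\{0,c-u\}\bigr\}.
\end{equation}
The right-hand side is the infimum of $e_x$ over all remaining primitives and all equilibria, mixed ones included.
\item[iii)] If $c>u$ and $h>1/2$, every CE attains this bound.
\end{itemize}
\end{proposition}

Part $i)$ says that conventional elections cannot push capture below what an unrestrained bureaucrat would produce by himself. By part $ii)$, reversed elections can do so precisely when $c>u$, that is, when captured bureaucrats have the last word more often than politicians. In a CE, the capture rate is $\pi u+(1-\pi)c$. For fixed $\beta>1/2$, this is an arbitrarily small fraction of the conventional floor when $\pi$ and $\lambda$ are close to one.

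\subsection{Voter's welfare}

Let $L$ be the voter's expected discounted mismatch cost, which is the shortfall of welfare from the first best. A dictatorial bureaucracy ($\lambda=1$) yields
\[
L^D=(1+\delta)\rho m_x(1-\beta).
\]
Holding the other primitives fixed, let $L^C$ be the infimum of $L^D$ and the losses in all conventional equilibria at all $\lambda\in[0,1)$. No choice of bureaucratic influence within the analysis of LMV yields a loss below $L^C$.

\begin{proposition}\label{prop:welfare}
Every equilibrium, at every $\lambda$, satisfies
\[
L>\frac{\delta}{1+\delta}\,L^C.
\]
For every $\delta\in(0,1]$, there are primitives and strict CE for which $L/L^C$ is arbitrarily close to $\delta/(1+\delta)$.
\end{proposition}

In the examples that approach the bound, politicians are rarely bad and bureaucrats far more rarely so. Conventional equilibria then recommend handing all power to the bureaucrat. Leaving a little of it with the politician, and playing a CE, removes nearly all of the first-period loss. The second-period loss remains, since no election follows it.

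The gain is also visible away from the limit. Take $\delta=E=m_y=1$, $m_x=500$, and first-period rents uniform on $[0,2]$, as in one of the calibrations of LMV, but set $\mu^P=\mu^B=300$. Let $\pi=1/2$, $\beta=7/8$, $\rho=0.89$, and $\lambda=0.96$. The conditions of Proposition~\ref{prop:CE} hold strictly. The capture rate is $0.08$, against a conventional floor of $0.12$. Inequality~\eqref{eq:convbound} in the Appendix gives $L^C=L^D$, and the CE has $L\approx0.88\,L^C$.

A CE needs good bureaucrats who will accept a wrong policy to remove a bad politician. The next result covers the opposite case, which includes symmetric mismatch costs.

\begin{proposition}\label{prop:correcting}
If $\Delta\ge\delta\rho\pi$, then every equilibrium, at every $\lambda$, satisfies $L>L^C/2$. For every $\delta\in(0,1]$, there are primitives with $\Delta\ge1$ and pure informative reversed equilibria for which $L/L^C$ is arbitrarily close to $1/2$.
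\end{proposition}

In these examples the gain has a different source. Office rents are high enough that good politicians pander to whichever policy secures re-election. Reversal moves their pandering to the state in which mistakes are cheap.

Conditions $iii)$ and $iv)$ of Proposition~\ref{prop:CE} might suggest that our main examples need rents to grow over time. It is enough that rents are usually small and occasionally large.

\begin{observation}\label{obs:stationary}
Suppose that we require $F_1^j=F_2^j$ for $j\in\{P,B\}$. Pure informative reversed equilibria can still approach the bound in Proposition~\ref{prop:welfare} and, when $c>u$ and $h>1/2$, the bound~\eqref{eq:frontier}.
\end{observation}

\section{Concluding remarks}\label{sec:concl}

In the model of LMV, elections can restrain a bureaucrat who never faces them. To push capture below the share of decisions that captured bureaucrats control, however, voters must reward the policy those bureaucrats want. We have identified when this can be an informative equilibrium, how much capture it can prevent, and by what factor it can lower the voter's loss.

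These are statements about what is possible in equilibrium. We do not claim that voters will coordinate on reversal, or that reversal always helps them. Contrarian equilibria need large future stakes, and the range of $\rho$ that supports them is narrow when $\lambda$ is close to one. What the results establish is that a welfare ranking of institutions based on conventional voting alone can be overturned, and that the possible error has an exact bound.

\appendix
\section{Appendix}

\subsection{Preliminaries}

\subsubsection{Incentives}

In period 2, the bureaucrat's preferred policy does not depend on the politician's proposal, so both propose what they prefer. We ignore zero rents, which have probability zero. The voter's expected period-2 loss, given types, is
\[
\rho m_x\bigl[\lambda\mathbf 1\{B\text{ bad}\}+u\mathbf 1\{P\text{ bad}\}\bigr].
\]
Since this is additive, the vote depends only on the posterior about the politician. Having a good rather than a bad politician in period 2 is worth $\rho um_x$ to good players and $-\rho u\mu^B$ to a bad bureaucrat. Re-election is worth $E+\rho u(1-\pi)m_x$ to a good politician, whatever the bureaucrat's type. To a bad politician it is worth $E+\mu^P$ with a bad bureaucrat and $E+(1-\rho\lambda)\mu^P$ with a good one.

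Let $\sigma_x=-m_x$ and $\sigma_y=m_y$, and let $\Pi$ be the bureaucrat's belief. In state $s$, the gains from $p_1=y$ over $p_1=x$ are
\begin{align}
\text{good }B:&\quad \sigma_s+k\delta\rho um_x(\Pi-\pi),\label{eq:gB}\\
\text{bad }B:&\quad r_1^B-k\delta\rho u\mu^B(\Pi-\pi),\label{eq:bB}\\
\text{good }P:&\quad G_s:=\sigma_s+k\delta[E+\rho u(1-\pi)m_x],\label{eq:gP}\\
\text{bad }P:&\quad r_1^P+k\delta\bigl[E+\mu^P-\rho\lambda\mu^P\mathbf 1\{B\text{ good}\}\bigr].\label{eq:bP}
\end{align}
A bureaucrat proposes $y$ if his gain is positive and $x$ if it is negative. At $\lambda=0$ his proposal is irrelevant, so we may assume the same rule. By~\eqref{eq:gB}, a good bureaucrat always proposes $x$ in state $x$. By~\eqref{eq:bB}, a bad bureaucrat proposes $y$ whenever $k(\Pi-\pi)\le0$.

Fix a state. Let $Y^g(q)$ and $Y^b(q)$ be the probabilities that the politician's proposal $q$ leads to $p_1=y$ under a good and a bad bureaucrat, and let $Y=\beta Y^g+(1-\beta)Y^b$. A good politician maximizes $G_sY(q)$. A bad politician maximizes
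\begin{equation}\label{eq:objective}
\bigl[r_1^P+k\delta(E+\mu^P)\bigr]Y(q)-k\delta\rho h\mu^PY^g(q).
\end{equation}

\subsubsection{The voter's beliefs and loss}

Define
\[
S_s=\Pr(p_1=y\mid P\text{ good},s)-\Pr(p_1=y\mid P\text{ bad},s),\qquad S=\rho S_x+(1-\rho)S_y.
\]
If $S\ne0$, both policies occur with positive probability, and Bayes' rule gives $k=1$ when $S>0$ and $k=-1$ when $S<0$. In particular,
\begin{equation}\label{eq:voter}
k>-1\ \Longrightarrow\ S\ge0.
\end{equation}
The period-2 politician is good with probability $\pi+\pi(1-\pi)kS$. Hence
\begin{equation}\label{eq:loss}
L=\rho m_xe_x+(1-\rho)m_ye_y+\delta\rho m_x\bigl[c+u(1-\pi)(1-\pi kS)\bigr],
\end{equation}
where $0\le kS\le1$.

\subsubsection{Restrictions on equilibrium play}

Suppose that the two types of politician have different distributions of proposals in state $s$. We write $q$ for the proposal that the good type makes more often than the bad type, and $q'$ for the other. Both are on path, and $\Pi(q)>\pi>\Pi(q')$. Put
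\[
d=Y(q)-Y(q'),\qquad d^g=Y^g(q)-Y^g(q'),\qquad d^b=Y^b(q)-Y^b(q').
\]
Then $S_s=\alpha d$, where $\alpha\in(0,1]$ is the difference between the two types' probabilities of proposing $q$.

\begin{lemma}\label{lem:floor}
If $k\le0$, or if $k>0$ and $S_x\ge0$, then $e_x\ge c$.
\end{lemma}

\begin{proof}
We show that $Y\ge c$ after every on-path proposal in state $x$. If the two types have the same distribution of proposals, then $\Pi=\pi$ on path and the bad bureaucrat proposes $y$, as required. Otherwise, use the notation above.

If $k\le0$, the bad bureaucrat proposes $y$ after $q$, so $Y(q)\ge c$. Since $G_x<0$ and the good politician uses $q$, we have $Y(q')\ge Y(q)$. If $k>0$, the bad bureaucrat proposes $y$ after $q'$, so $Y(q')\ge c$. Then $S_x\ge0$ gives $Y(q)\ge Y(q')$.
\end{proof}

\begin{lemma}\label{lem:sorting}
Suppose that $k>0$ and $S_s>0$. Then, in state $s$,
\[
0<S_s\le d<\rho hd^g\qquad\text{and}\qquad(1-\rho)d<\rho c.
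\]
Moreover, condition~\eqref{eq:threshold} holds.
\end{lemma}

\begin{proof}
We have $d\ge S_s>0$. Some bad politician with $r_1^P>0$ chooses $q'$, so~\eqref{eq:objective} gives
\[
k\delta\mu^Pd<\bigl[r_1^P+k\delta(E+\mu^P)\bigr]d\le k\delta\rho h\mu^Pd^g.
\]
Thus $d<\rho hd^g$. Since $\beta d^g=d-(1-\beta)d^b\le d+1-\beta$, it follows that $d<\rho\lambda d+\rho c$, and hence $(1-\rho)d<\rho c$.

If $q=x$, then $Y(q)\le h+c$. The bad bureaucrat confirms $q'=y$, so $Y(q')\ge u+c$. Therefore $d>0$ implies $h>u$.

If $q=y$, then $d^b\ge u-\lambda$. The gain~\eqref{eq:gB} is strictly higher after $q$ than after $q'$, so $d^g\ge u$. Rewriting $d<\rho hd^g$ as $\beta(1-\rho\lambda)d^g<-(1-\beta)d^b$, we obtain
\[
\beta(1-\rho\lambda)u<(1-\beta)(\lambda-u).
\]
This is $u(1-\rho h)<c$.
\end{proof}

\begin{lemma}\label{lem:breach}
Suppose that $k>0$ and $S_x<0$. Then $S_y>0$, and
\[
e_x\ge c-\pi\min\{hd_y^g,\ c-u\},
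\]
where $d_y^g\in(0,1]$ is the value of $d^g$ in state $y$.
\end{lemma}

\begin{proof}
By~\eqref{eq:voter}, $(1-\rho)S_y\ge\rho|S_x|>0$. Lemma~\ref{lem:sorting}, applied in state $y$, gives $d_y^g>0$ and
\begin{equation}\label{eq:budget}
|S_x|<\min\{hd_y^g,\ c\}.
\end{equation}
Now consider state $x$, where $Y(q)<Y(q')$ and the bad bureaucrat proposes $y$ after $q'$. Note that $e_x=\Pr(p_1=y\mid P\text{ bad},x)-\pi|S_x|$.

Suppose that $q=y$. Then $Y(x)>Y(y)$ and $Y^g(x)=0<Y^g(y)$. By~\eqref{eq:objective}, the bad politician always proposes $x$. As $Y(x)=c$, we get $e_x=c-\pi|S_x|$. Also $|S_x|\le Y(x)-Y(y)\le c-u$. Together with~\eqref{eq:budget}, this proves the claim.

Suppose that $q=x$. Then $Y^g(y)=u>0=Y^g(x)$ and $Y^b(y)=1\ge Y^b(x)$. The gain~\eqref{eq:bP} is positive with either bureaucrat, so the bad politician always proposes $y$. Hence
\[
e_x=c+u-\pi|S_x|\ge c-\pi(|S_x|-u),
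\]
and~\eqref{eq:budget} again proves the claim.
\end{proof}

\subsubsection{Building reversed equilibria}

Set $k=1$. Given the voter's strategy, first-period play can be specified state by state. If it is sequentially rational in each state and $S>0$, it forms an informative reversed equilibrium. We use two kinds of play.

\medskip\noindent\textbf{Pooling.} Both politicians propose $y$, and $\Pi=\pi$ after either proposal. The good bureaucrat matches the state and the bad one proposes $y$. Proposing $y$ raises the probability of $y$ by $u$ under either bureaucrat. It is therefore optimal for the bad politician, and for the good one if $G_s\ge0$. Here $S_s=0$. Note that $G_y>0$ always.

\medskip\noindent\textbf{Separation.} The good politician proposes $q$ and the bad one $q'$, so $\Pi(q)=1$ and $\Pi(q')=0$. By~\eqref{eq:bB}, the bad bureaucrat proposes $y$ after $q'$, and proposes $x$ after $q$ with probability
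\[
\xi=F_1^B\bigl(\delta\rho u(1-\pi)\mu^B\bigr).
\]
In state $y$, the good bureaucrat proposes $y$ after $q$, and proposes $x$ after $q'$ with some probability $\tau$. By~\eqref{eq:gB}, $\tau=1$ is optimal if and only if $\Delta\le\delta\rho u\pi$, and every $\tau$ is optimal under equality. We use the following three patterns.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Pattern & $s$ & $q$ & $Y(q)$ & $Y(q')$ & $d=S_s$ & $d^g$\\
\midrule
A & $x$ & $y$ & $u+c(1-\xi)$ & $c$ & $u-c\xi$ & $u$\\
B & $y$ & $y$ & $1-c\xi$ & $c+h(1-\tau)$ & $u+h\tau-c\xi$ & $u+\lambda\tau$\\
C & $y$ & $x$ & $h+c(1-\xi)$ & $1-h\tau$ & $h\tau-u-c\xi$ & $\lambda\tau-u$\\
\bottomrule
\end{tabular}
\end{center}
The politicians' proposals are optimal if and only if
\begin{equation}\label{eq:IC}
G_sd\ge0\quad\text{and}\quad\bigl[r+\delta(E+\mu^P)\bigr]d\le\delta\rho h\mu^Pd^g\ \text{ for all }r\in[0,\bar R_1^P].
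\end{equation}

\begin{observation}\label{obs:rents}
Let first-period rents be uniform on $[0,2]$. Any $\xi\in(0,1]$ is obtained by a choice of $\mu^B$. Given $E$, if $d<\rho hd^g$, then the second inequality in~\eqref{eq:IC} holds strictly for all sufficiently large $\mu^P$.
\end{observation}

\subsection{Proof of Proposition~\ref{prop:threshold}}

\begin{step}[Necessity]
An informative reversed equilibrium has $S>0$, so $S_s>0$ in some state. Lemma~\ref{lem:sorting} gives~\eqref{eq:threshold}.
\end{step}

\begin{step}[Sufficiency]
Take $m_x=1$ and $E=1/\delta$, so that $G_x>0$. Choose rents by Observation~\ref{obs:rents}.

If $c>u(1-\rho h)$, pick $\xi\in(0,1)$ with $u(1-\rho h)<c\xi<u$. Use pattern A in state $x$ and pooling in state $y$. Then $0<d<\rho hu$, so~\eqref{eq:IC} holds and $S=\rho d>0$. All strategies are pure.

If $h>u$, pick $\xi\in(0,1)$ with $u+c\xi<h$, and set $\Delta=\delta\rho u\pi$. Use pooling in state $x$ and pattern C in state $y$. At $\tau_0=(u+c\xi)/h<1$, we have $d=0$ and $d^g\ge u/\beta-u>0$. For $\tau$ slightly above $\tau_0$, we therefore have $0<d<\rho hd^g$. Again~\eqref{eq:IC} holds and $S>0$.
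\end{step}

\begin{step}[The threshold]
Both $h-u$ and $c-u(1-\rho h)$ are continuous and strictly increasing in $\lambda$, and both are negative at $\lambda=1/2$. At $\lambda=2/3$, the first is positive if $\beta>1/2$. If $\beta\le1/2$, then $c\ge u$ and the second is positive. \qed
\end{step}

\subsection{Proof of Proposition~\ref{prop:CE}}

\begin{step}[The conditions]
A CE consists of patterns A and C with $\xi=\tau=1$. The bureaucrats' strategies are optimal exactly under $ii)$ and $iii)$. In state $x$, we have $d=u-c<0$ and $d^g>0$, so~\eqref{eq:IC} reduces to $G_x\le0$, which is $i)$. In state $y$, we have $d=2h-1>0$ and $d^g=2\lambda-1$, so~\eqref{eq:IC} reduces to $iv)$. Finally,
\[
S=\rho(u-c)+(1-\rho)(2h-1)=(2h-1)-\rho(h-2u),
\]
so $S>0$ is $v)$.
\end{step}

\begin{step}[Compatibility]\label{step:compatible}
Since $c>u$ means $h+2u<1$, we have
\[
0<2h-1<h-2u<h(1-2u)=h(2\lambda-1).
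\]
We can therefore choose $\rho\in(0,1)$ with
\[
\frac{2h-1}{h(2\lambda-1)}<\rho<\frac{2h-1}{h-2u}.
\]
Take $E=0$, $\Delta=\delta\rho u\pi/2$, first-period rents uniform on $[0,2]$, and $\mu^P,\mu^B>1$ sufficiently large. All five inequalities are then strict. \qed
\end{step}

\subsection{Proof of Proposition~\ref{prop:capture}}

\begin{step}[The bounds]
Lemma~\ref{lem:floor} gives the inequality in $i)$. Lemmas~\ref{lem:floor} and~\ref{lem:breach} together give~\eqref{eq:frontier}. If $c>u$ and $h>1/2$, then $c-u<h$, and the bound equals $\pi u+(1-\pi)c$. This is the capture rate of a CE, which proves $iii)$.
\end{step}

\begin{step}[Equality in $i)$, and sharpness when $c\le u$]
Set $k=-1$ and $\delta E>\max\{m_y,\bar R_1^P\}$. Let both politicians always propose $x$, with $\Pi=\pi$ after either proposal. The good bureaucrat matches the state and the bad one proposes $y$. The gains~\eqref{eq:gP} and~\eqref{eq:bP} are negative, so proposing $x$ is optimal. As $S=0$, the voter is indifferent. This is a conventional equilibrium with $e_x=c$.
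\end{step}

\begin{step}[Sharpness when $c>u$]
Fix $z$ with $0<z<\min\{h,c-u\}$. Set $\xi=(u+z)/c$ and pick $\tau\in(z/h,1)$. Use pattern A in state $x$, where $S_x=-z$. Use pattern B in state $y$, where $d=h\tau-z\in(0,h\tau)$ and $d^g=u+\lambda\tau>\tau$. Choose $\rho\in(0,1)$ with
\[
\frac{d}{hd^g}<\rho<\frac{d}{h\tau}.
\]
Set $\Delta=\delta\rho u\pi$ and $E=0$, so that $G_x<0$. By Observation~\ref{obs:rents}, rents can be chosen to produce $\xi$ and to satisfy~\eqref{eq:IC} in both states. Moreover,
\[
S=(1-\rho)d-\rho z=d-\rho h\tau>0.
\]
We have an equilibrium with $e_x=c-\pi z$. Letting $z$ tend to $\min\{h,c-u\}$ completes the proof. \qed
\end{step}

\subsection{Proof of Proposition~\ref{prop:welfare}}

By Lemma~\ref{lem:floor} and~\eqref{eq:loss}, every conventional equilibrium satisfies
\begin{equation}\label{eq:convbound}
L\ge\lambda L^D+u\,\delta\rho m_x(1-\pi)^2+(1-\rho)m_ye_y.
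\end{equation}
Thus $0<L^C\le L^D$. Conventional equilibria have $L\ge L^C$ by definition, so it suffices to compare reversed equilibria with $L^D$. By~\eqref{eq:loss}, every equilibrium satisfies
\begin{equation}\label{eq:simple}
L>\rho m_x(e_x+\delta c).
\end{equation}

\begin{step}[Reversed equilibria with $\lambda\le1/2$]\label{step:low}
Condition~\eqref{eq:threshold} fails, so Lemma~\ref{lem:sorting} gives $S_x\le0$ and $S_y\le0$. By~\eqref{eq:voter}, both are zero. In state $x$, we have $Y^g(y)-Y^g(x)=u>0$ and $Y^b(y)-Y^b(x)\ge u-\lambda\ge0$, so the bad politician always proposes $y$. If the good politician proposed $x$ with positive probability, then $\Pi(y)<\pi$ and $Y(y)=u+c>Y(x)$. This would give $S_x<0$. Hence both types propose $y$, and $e_x=u+c\ge1-\beta$. By~\eqref{eq:simple},
\[
L>\frac{L^D}{1+\delta}\ge\frac{L^D}{2}\ge\frac{\delta L^D}{1+\delta}.
\]
\end{step}

\begin{step}[Reversed equilibria with $\lambda>1/2$]
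By~\eqref{eq:frontier}, $e_x\ge\min\{c,u\}\ge(1-\beta)u$. Hence $e_x+\delta c\ge\delta(1-\beta)$, and~\eqref{eq:simple} gives $L>\delta L^D/(1+\delta)$.
\end{step}

\begin{step}[Sharpness]\label{step:sharp}
Fix $\delta$ and $\varepsilon\in(0,1/4)$. Set
\[
1-\pi=\varepsilon,\qquad 1-\beta=\delta\varepsilon^2/2.
\]
Then $\delta(1-\pi)^2\ge(1+\delta)(1-\beta)$. By~\eqref{eq:convbound}, $L^C=L^D$ whatever the remaining primitives.

Now take $u=\varepsilon(1-\beta)$, so that $c>u$ and $h>1/2$. Choose the remaining primitives as in Step~\ref{step:compatible}. In the resulting strict CE, $e_x\le u+\varepsilon(1-\beta)$ and $\Delta\le\rho u$. By~\eqref{eq:loss},
\[
\frac{L}{\rho m_x}\le\bigl[u+\varepsilon(1-\beta)\bigr]+u+\bigl[\delta(1-\beta)+u\bigr]=(\delta+4\varepsilon)(1-\beta).
\]
Therefore $L/L^C\le(\delta+4\varepsilon)/(1+\delta)$. \qed
\end{step}

\subsection{Proof of Proposition~\ref{prop:correcting}}

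\begin{step}[The bound]
By Step~\ref{step:low}, we need only consider reversed equilibria with $\lambda>1/2$. Then $c>(1-\beta)/2$. By~\eqref{eq:simple}, it suffices to show that $e_x\ge(1-\beta)/2$, which is immediate if $e_x\ge c$.

Suppose that $e_x<c$. By Lemma~\ref{lem:floor}, $S_x<0$. Lemma~\ref{lem:breach} then applies and implies $c>u$. Since $\Delta\ge\delta\rho\pi$ and $u<1$, the good bureaucrat proposes $y$ in state $y$ at every belief. Thus $|d_y^g|=u$, and $d_y^g=u$ because it is positive. A minimum is at most an average, so
\[
e_x\ge c-\frac{hu+(c-u)}{2}\ge\frac{c+(1-\beta)u}{2}=\frac{1-\beta}{2}.
\]
\end{step}

\begin{step}[Primitives for sharpness]
Fix $\delta$, $\pi$, and $\beta$, and put $u_0=(1-\beta)/(2-\beta)$. Let $\rho=1/4$ and $m_x=\mu^P=1$. Let $F_1^B$ be uniform on $[0,1]$. Choose $\mu^B\ge1$ and $m_y\ge1$ so large that
\[
\delta\rho u_0(1-\pi)\mu^B\ge1\qquad\text{and}\qquad(1-\rho)m_y\min\Bigl\{\pi,\frac{1-\pi}{11}\Bigr\}\ge L^D.
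\]
Finally, set $\delta E=2\mu^Bm_y$, and let $F_1^P$ be uniform on $[0,\bar R_1^P]$ with $\bar R_1^P>\delta(E+1)$.
\end{step}

\begin{step}[These primitives give $L^C=L^D$]
Take a conventional equilibrium at any $\lambda<1$, and put $K=-k\ge0$. By~\eqref{eq:convbound}, it suffices to show that $e_y\ge u\min\{\pi,(1-\pi)/11\}$.

If $K\mu^B>1/2$, then $G_y<0$, and the good politician maximizes the probability of $x$ in state $y$. Proposing $x$ makes this probability at least $u$, so $e_y\ge\pi u$.

Suppose that $K\mu^B\le1/2$. The good bureaucrat matches the state, since $\Delta\ge1$. By~\eqref{eq:bB}, the bad bureaucrat proposes $x$ with probability at most $Ku\mu^B\le u/2$ at any belief. Hence, in each state $s$, the difference $D_s=Y(y)-Y(x)$ lies in $[u/2,3u/2]$. By~\eqref{eq:objective}, the bad politician proposes $x$ when her rent is below the cutoff
\[
K\delta\Bigl(E+1-\frac{\rho hu}{D_s}\Bigr)\in\Bigl[\tfrac12K\delta(E+1),\ K\delta(E+1)\Bigr],
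\]
and $y$ when it is above. Let $\gamma_s$ be the probability that she proposes $x$. Her rent is uniform, so $\gamma_x\le2\gamma_y$. The good politician proposes $x$ in state $x$, so $S_x=-(1-\gamma_x)D_x$. Also $S_y\le\gamma_yD_y$. Since $K<1$, \eqref{eq:voter} gives
\[
\frac14(1-\gamma_x)\frac u2\le\frac34\gamma_y\frac{3u}2.
\]
Thus $1\le\gamma_x+9\gamma_y\le11\gamma_y$, and $e_y\ge(1-\pi)\gamma_yu\ge(1-\pi)u/11$.
\end{step}

\begin{step}[The reversed equilibrium]
Take $u$ slightly above $u_0$. Use pattern A in state $x$ and pooling in state $y$. Then $\xi=1$ and $G_x>0$. The difference $d=u-c$ is positive and tends to zero as $u\downarrow u_0$, while $\rho hu$ has a positive limit. So~\eqref{eq:IC} holds for $u$ close to $u_0$, and $S=\rho d>0$. In this pure equilibrium, $e_y=0$, $e_x\le u$, and $c<u$. By~\eqref{eq:loss},
\[
\frac{L}{L^C}\le\frac{u[1+\delta+\delta(1-\pi)]}{(1+\delta)(1-\beta)}\le\frac{u(2-\pi)}{1-\beta}.
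\]
The last expression tends to $(2-\pi)/(2-\beta)$ as $u\downarrow u_0$. Taking $\pi$ close to one and $\beta$ close to zero completes the proof. \qed
\end{step}

\subsection{Proof of Observation~\ref{obs:stationary}}

Start from a strict CE constructed in Step~\ref{step:compatible}. For small $\eta>0$, give policymaker $j$ the following rent distribution in both periods:
\[
(1-\eta)\,\mathcal U[0,2]+\eta\,\mathcal U\bigl[0,\ 2(\mu^j-1+\eta)/\eta\bigr].
\]
Its mean is $\mu^j$, so the continuation values are unchanged. Keep the strategies of the voter and the good policymakers.

Fix a state, and suppose that the bad politician makes the good politician's proposal $q$ with probability $\gamma\in[0,\eta]$. Then $\Pi(q')=0$, and $\Pi(q)=\pi/[\pi+(1-\pi)\gamma]$ tends to one as $\eta\to0$, uniformly in $\gamma$. The good bureaucrat's strategy remains optimal. Because $iii)$ is strict, for small $\eta$ every bad bureaucrat with rent at most $2$ still proposes $x$ after $q$. Hence $d$ is continuous in $\gamma$ and within $\eta$ of its nonzero value in the CE, while $d^g$ is unchanged.

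For small $\eta$, every bad politician with rent at most $2$ therefore still strictly prefers $q'$. The probability that a bad politician prefers $q$ is thus at most $\eta$. It is continuous in $\gamma$, since $d$ is bounded away from zero and rents are atomless. This continuous map from $[0,\eta]$ to itself has a fixed point. Choose one in each state.

The sign of $d$ in each state and the inequality $S>0$ persist for small $\eta$, so the good politician and the voter are also best responding. We obtain pure informative reversed equilibria in which $e_x$, $e_y$, $S$, and $L$ converge to their values in the CE. Finally, the equality $L^C=L^D$ in Step~\ref{step:sharp} holds for all rent distributions. \qed

\end{document}
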